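# From Amortized Intrinsic Dimensionality to Transferable Subspaces: A Square Law for Tasks with Convex Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task networks can often be trained with few parameters per task. If $n$ tasks share a $k$-dimensional subspace of weights that is described by $N$ parameters, their *amortized intrinsic dimensionality* is $k+N/n$. A small value suggests that some low-dimensional subspace will also serve future tasks. However, the classical worst-case guarantees for this require $n\gtrsim N$, whereas the phenomenon is observed for $n\ll N$.

We study this regime for bounded Lipschitz losses that are minima of at most $e^h$ quasi-convex functions. We construct a learner, not computationally efficient, that fixes a subspace before seeing each task. On every task sequence, it matches the best bounded-norm multi-task solution up to any constant error, using dimension $\tilde O(k(k+h)(1+N/n)^2)$. Conversely, once $N/n$ is at least logarithmic, dimension $\tilde\Omega(\min\{N,\,k(1+h)(N/n)^2\})$ can be necessary even if the task distribution is known. This determines the optimal dimension up to logarithms when $k$ is constant or $h\ge k$. For least-squares basins, the exponent in both bounds is one instead of two.

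## 1 Introduction

Learning several tasks together promises two benefits. The tasks share the cost of a common representation, and the representation can later be frozen and reused.

Zakerinia, Ghobadi and Lampert (2025) quantified the first benefit for deep networks. They trained $n$ models in a learned $k$-dimensional subspace with $N$ shared parameters, found that $k+N/n$ can be very small, and derived non-vacuous generalization bounds for those $n$ tasks. They also observed that the subspace, enlarged by random directions, works well on new tasks.

This second observation comes without a guarantee on the dimension that a new task will need. In their experiments, $N$ lies between 200 and 3500, while $n$ lies between 30 and 100. Parameter-counting bounds for future tasks contain a term of order $\sqrt{N/n}$ (Baxter, 2000; Alquier et al., 2017) and are uninformative there, however much data each task provides.

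In this work, we show that the ratio $N/n$ can be paid for in dimension instead of error, and we determine the exponent of this trade-off. Our results concern bounded Lipschitz losses with at most $e^h$ convex basins, where $h=0$ covers clipped convex losses. Our contributions are:

- We prove that **low amortized dimensionality implies low-dimensional transfer, for any number of tasks.** Dimension $\tilde O(k(k+h)(1+N/n)^2)$ suffices to match every bounded-norm multi-task solution up to a constant error. No task diversity, realizability or input distribution is assumed. The learner is not computationally efficient.
- We show that **the square is necessary, and so is the linear dependence on $h$,** once $N/n$ is at least logarithmic and until the trivial dimension $N$ is reached. Without a bound on $h$, logarithmic amortized dimensionality is compatible with needing dimension $\Omega(N)$ for transfer.
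- We show that **least-squares basins obey a linear law instead.**

**Table 1.** Dimension needed for transfer at constant error, for $N/n$ at least logarithmic. Logarithmic factors are omitted, and all entries are capped at $N$.

| basins | sufficient (Theorem 1) | necessary (Theorem 4) |
|---|---|---|
| least squares | $k(k+h)\,N/n$ | $k(1+h)\,N/n$ |
| convex | $k(k+h)\,(N/n)^2$ | $k(1+h)\,(N/n)^2$ |

## 2 Background

We identify a task with a loss function $L:\mathbb R^D\to[0,1]$ of the weights, measured relative to a fixed initialization. It may be a training objective or a population risk. We write $|\cdot|$ for the Euclidean norm and $C,c$ for positive universal constants.

### 2.1 Amortized intrinsic dimensionality

Li et al. (2018) measure the intrinsic dimension of one task by training in a random subspace. The multi-task version of Zakerinia et al. (2025) fixes matrices $P_1,\dots,P_k\in\mathbb R^{D\times l}$ and represents the model of task $t$ as
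$$\theta_t=Q\alpha_t,\qquad Q\in\mathcal Q=\{[P_1v_1,\dots,P_kv_k]:v_i\in\mathbb R^l\},\qquad \alpha_t\in\mathbb R^k .$$
There are $N=kl$ shared parameters. The *amortized intrinsic dimension* (AID) is the smallest $k+N/n$ at which a target performance is reached.

We allow any $P_i$ of full column rank, so $\mathcal Q$ is an $N$-dimensional Euclidean space under the Frobenius norm. Our benchmark is the optimal multi-task loss,
$$\mathrm{OPT}(L_1,\dots,L_n)=\min\Big\{\frac1n\sum_{t=1}^nL_t(Q\alpha_t):\ Q\in\mathcal Q,\ \|Q\|_F\le1,\ |\alpha_t|\le1\Big\}.$$
Other norm bounds only rescale the Lipschitz constant, which enters our results logarithmically.

## 3 Transferable subspaces for multi-task learning

For a linear subspace $E\subseteq\mathbb R^D$, let $L(E)=\inf_{\theta\in E}L(\theta)$ be the loss attainable when $E$ is frozen.

**Definition 1.** A *$d$-dimensional transfer learner* proceeds in rounds $t=1,\dots,n$. It chooses, possibly at random, a subspace $E_t$ of dimension at most $d$, and then observes $L_t$. It has *error $\varepsilon$* on a class of losses if, for every fixed sequence from the class,
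$$\mathbb E\,\frac1n\sum_{t=1}^nL_t(E_t)\le \mathrm{OPT}(L_1,\dots,L_n)+\varepsilon .$$

**Definition 2.** Let $h\ge0$ and $\Lambda\ge1$.

- The class $\mathcal C(h,\Lambda)$ of losses with *convex basins* consists of the minima $L=\min_iL^{(i)}$ of at most $e^h$ functions $L^{(i)}:\mathbb R^D\to[0,1]$ that are $\Lambda$-Lipschitz and have convex sublevel sets.
- Its subclass $\mathcal S(h,\Lambda)$ with *least-squares basins* has $L^{(i)}(\theta)=\min\{1,|A_i\theta-y_i|^2\}$ with $\|A_i\|_{\rm op}\le\Lambda/2$.

A learner observes a loss together with its basins.

The case $h=0$ includes clipped convex Lipschitz objectives of linearized networks. Positive $h$ allows landscapes with exponentially many separate minima.

> **Question.** How large must $d$ be, in terms of $k$, $N/n$ and $h$, for a transfer learner to have small error?

Two extremes are understood. The sum of the ranges of the $P_i$ gives error zero with $d\le N$, but exploits nothing about the tasks. If $n$ exceeds $N/\varepsilon^2$ by logarithmic factors, one can learn $Q$ itself and take $d=k$. Between these extremes, the tasks need not determine $Q$, and a solution for $n-1$ of them can fail on the remaining one.

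## 4 Guarantees for transfer from few tasks

**Theorem 1.** *Let $\varepsilon\in(0,1]$ and $\lambda=\log(eNn\Lambda/\varepsilon)$.*

*(a) There is a transfer learner with error $\varepsilon$ on $\mathcal C(h,\Lambda)$ and dimension*
$$d\le C\,k(k+h)\Big(1+\frac Nn\Big)^2\frac{\lambda^{10}}{\varepsilon^4}.$$
*This remains true if the infimum in $L_t(E_t)$ is restricted to $|\theta|\le2$.*

*(b) There is a transfer learner with error $\varepsilon$ on $\mathcal S(h,\Lambda)$ and dimension*
$$d\le C\,k(k+h)\Big(1+\frac Nn\Big)\frac{\lambda^{2}}{\varepsilon^3}.$$

**Discussion.** The ambient dimension $D$ does not appear. Outside logarithms, $N$ appears only through its amortized share $N/n$.

The exponents have a geometric explanation. A typical task shrinks the volume of plausible matrices $Q$ by a factor $e^{-b}$ with $b\approx N/n$. Conditioning a Gaussian on an event of probability $e^{-b}$ moves its mean by at most about $\sqrt b$ standard deviations. For the uniform measure on a convex body, the mean can move by $b$ standard deviations. A random subspace needs about $r^2$ dimensions to follow a shift of length $r$.

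### 4.1 Constructing the subspace

The learner in (a) aggregates experts. Each expert maintains a convex set $V\subseteq\mathcal Q$ with centroid $\bar Q$ and covariance $\Sigma$. It outputs the span of the columns of $\bar Q$ and of independent matrices $\Delta_1,\Delta_2,\ldots\sim\mathcal N(0,\Sigma)$. This has the learned-plus-random form proposed by Zakerinia et al., with the random part adapted to the remaining uncertainty about $Q$.

To keep $V$ convex, an expert guesses the coefficients and the basin on the few rounds that remove much volume. The following lemma handles all other rounds. A *convex body* is a bounded convex set of positive volume.

**Lemma 2.** *Let $V\subset\mathbb R^N$ be a convex body with centroid $\bar Q$ and covariance $\Sigma$, and let $\kappa\ge1$. Then $V$ is the union of a convex core $R$ and convex cells $V_1,\dots,V_J$ such that:*

1. *$\mathrm{vol}(V_j)\le(j+1)^{-\kappa}\,\mathrm{vol}(V)$ for all $j$.*
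2. *If $b\ge1$, $K\subseteq R$ is convex, $\mathrm{vol}(K)\ge e^{-b}\mathrm{vol}(V)$ and $s\ge C\kappa b\log^6(eN)$, then $\bar Q+\mathrm{span}(\Delta_1,\dots,\Delta_s)$ meets $K$ with probability at least $1/2$.*

Guessing a cell costs $O(\log(j+1))$ bits and removes at least $\kappa\log(j+1)$ units of log-volume. This allows $\kappa\approx N/n$, even though the more expensive guesses about tasks force $b\approx(k+h)N/n$. The product $\kappa b$ gives the linear dependence on $h$.

### 4.2 Application to future tasks

**Corollary 3.** *Let $L_1,\dots,L_n,L$ be i.i.d. from a distribution on $\mathcal C(h,\Lambda)$ or $\mathcal S(h,\Lambda)$. From $L_1,\dots,L_n$ one can construct a subspace $E$, of the corresponding dimension $d$ in Theorem 1, with*
$$\mathbb E\,L(E)\le\mathbb E\,\mathrm{OPT}+\varepsilon.$$
*In case (a), suppose that each loss is a training objective built from $m$ i.i.d. examples of a random task. Suppose also that it upper-bounds the empirical risk of a $[0,1]$-valued, $\Lambda$-Lipschitz per-example loss. Then the risk of a minimizer $\hat\theta$ of $L$ on $\{\theta\in E:|\theta|\le2\}$ satisfies*
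$$\mathbb E\,\mathcal R(\hat\theta)\le\mathbb E\,\mathrm{OPT}+\varepsilon+\sqrt{\frac{d\log(5\Lambda m)}{2m}}+\frac2m .$$

## 5 Lower bounds on the dimension of transfer

**Theorem 4.** *Let $l\ge C$, $N/n\ge C\log l$ and $h\ge0$, and suppose the ranges of $P_1,\dots,P_k$ are mutually orthogonal. Set $q=2$ for the class $\mathcal C(h,2N)$ and $q=1$ for the class $\mathcal S(h,2N)$. On each class there is a finitely supported distribution with $\mathbb E\,\mathrm{OPT}(L_1,\dots,L_n)\le0.1$, such that $\mathbb E\,L(E)\ge0.7$ for every subspace $E$ with*
$$\dim E\le c\,\min\Big\{N,\ k(1+h)\Big(\frac{N}{n\log l}\Big)^{q}\Big\}.$$

**Discussion.** The bound holds for every subspace, so it applies to every transfer learner, including one that knows the distribution. For $k=1$ and $l=D$, the orthogonality condition is void and the distribution does not depend on $P_1$. We note three consequences.

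*The AID can increase with the number of tasks.* Take $k=1$, $h=0$ and $a=N/n\le\sqrt N$. Then $n$ tasks are solved with $1+a$ parameters each. As further tasks are added, their frequencies converge. Any multi-task solution with loss below $0.6$ then needs a shared subspace of dimension $\tilde\Omega(a^2)$.

*Some control of the landscape is necessary.* For $k=1$ and $h=N$, the AID can be $O(\log N)$ while transfer needs dimension $cN$.

*A good population-level representation does not remove the obstacle.* Apply Theorem 4 with $8n$ tasks, draw that many, and use the uniform distribution on the draws as a new environment. In expectation, a single $Q$ has loss at most $0.1$ on it. After $n$ observations, a learner faces an unseen draw with probability at least $7/8$, so below the stated dimension its expected loss exceeds $0.6$.

## 6 Related work

Guarantees for future tasks go back to Baxter (2000), with PAC-Bayesian and norm-based versions by Pentina and Lampert (2014) and Maurer et al. (2016). The protocol closest to ours is that of Alquier et al. (2017), who apply exponential weights to representations. In these bounds, the complexity of the representation class contributes to the error. Aliakbarpour et al. (2024) relate multi-task learning to meta-learning by reductions, which do not produce a frozen linear subspace when $n\ll N$.

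Few tasks suffice when distributional assumptions make the representation identifiable (Du et al., 2021; Cai et al., 2026). Balcan et al. (2015) and Cao et al. (2022) learn possibly enlarged subspaces online for realizable tasks with log-concave inputs. Wang et al. (2025) bound the number of representation updates by a task-eluder dimension, for well-specified tasks with a common input distribution. Chua et al. (2021) separate fine-tuning from frozen representations in terms of sample complexity. For a single landscape, Larsen et al. (2022) and Cheng et al. (2026) study when random subspaces contain good models. To our knowledge, the trade-off in Table 1 is new.

Our proofs borrow several ideas. Experts that guess their update rounds are due to Ben-David et al. (2009), and volume potentials are standard in cutting-plane methods (Bertsimas and Vempala, 2004). Lemma 2 rests on the slicing theorem (Klartag and Lehec, 2025) and the Gaussian comparison of Bizeul and Klartag (2025). Lemma 7 adapts the translate-counting proof of the dual Sudakov inequality; see Mendelson et al. (2019) for the log-concave setting. The lower bound uses random polytopes of the kind introduced by Gluskin (1981).

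## 7 Conclusion

For Lipschitz losses with convex basins, a bounded-norm multi-task solution of low amortized dimension guarantees a low-dimensional subspace for future tasks. The dimension grows quadratically in $N/n$ in general and linearly for least squares, and both exponents are optimal.

Several limitations remain. For $h<k$, our bounds differ by the factor $(k+h)/(1+h)\le k$. The learner aggregates too many experts to be practical, and the constants do not give useful numbers at current benchmark sizes. The quadratic lower bound uses distances to polytopes, and we do not know the exponent for logistic or hinge losses. Finally, applying the results to a nonlinear network requires a bound on its number of basins.

## A Proofs

### A.1 Known results

Log-concavity is preserved by marginals and by conditioning on convex sets. A log-concave measure satisfies $\mu((1-t)A+tB)\ge\mu(A)^{1-t}\mu(B)^t$ for $t\in[0,1]$. *Isotropic* means centered with identity covariance. We also use the following facts.

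**(F1)** If $X$ is isotropic and log-concave in $\mathbb R^N$ and $|\omega|=1$, then $\mathbb P(|\langle X,\omega\rangle|>r)\le e^{1-r}$ (Lovász and Vempala, 2007). If $X$ is also uniform on a convex body, then $|X|\le N+1$ (Kannan et al., 1995).

**(F2)** A log-concave density on $\mathbb R^u$ with covariance $S$ is bounded by $C_*^u/\sqrt{\det S}$, with $C_*\ge1$ universal (Klartag and Lehec, 2025).

**(F3)** Let $X$ be isotropic and log-concave in $\mathbb R^N$, and let $g$ be standard Gaussian. Every convex, positively homogeneous $\|\cdot\|:\mathbb R^N\to[0,\infty)$ satisfies
$$\rho^{-1}\mathbb E\|g\|\le\mathbb E\|X\|\le\rho\,\mathbb E\|g\|,\qquad\rho=C\log(eN)\ge1.$$
This is Theorem 1.5 and Corollary 1.6 of Bizeul and Klartag (2025). The right inequality is due to Eldan and Lehec (2014).

**(F4)** Consider countably many experts with losses in $[0,1]$ and prior weights of sum at most one. Exponential weights with rate $\varepsilon$ has expected regret at most $\varepsilon^{-1}\log(1/\pi)+\varepsilon n/8$ against an expert of weight $\pi$ (Cesa-Bianchi and Lugosi, 2006).

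### A.2 Proof of Theorem 1

If $n<8/\varepsilon^2$, output the sum of the ranges of the $P_i$. Its dimension is at most $N\le8(N/n)/\varepsilon^2$. From now on, let $n\ge8/\varepsilon^2$.

**Hints.** Put $\delta=\varepsilon/(16\Lambda)$ and fix a $\delta$-net of the unit ball of $\mathbb R^k$ with at most $(3/\delta)^k$ points. A *hint* $(\alpha,i,\ell)$ consists of a net point, a basin index, and a positive multiple $\ell\le1+\varepsilon/4$ of $\varepsilon/8$. Let $\mathcal I$ be the set of hints, and define
$$H=\log(2n|\mathcal I|),\qquad\Phi=N\log(10/\delta),\qquad\kappa=6+\frac{200\,\Phi}{\varepsilon^2n}.$$
Then $1\le H\le C(k+h)\lambda$ and $\kappa\le C(1+N/n)\lambda/\varepsilon^2$.

For the analysis, fix a task sequence and an optimal solution $Q^*,\alpha_1^*,\dots,\alpha_n^*$. Write $L_t^*=L_t(Q^*\alpha_t^*)$, and let $\Gamma_0\subset\mathcal Q$ be the $\delta$-ball around $Q^*$. The *correct hint* $(\alpha_t,i_t,\ell_t)$ consists of a net point within $\delta$ of $\alpha_t^*$, a basin attaining $L_t^*$, and a level $\ell_t\in[L_t^*+\varepsilon/8,\,L_t^*+\varepsilon/4]$. For all $Q\in\Gamma_0$,
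$$|Q\alpha_t-Q^*\alpha_t^*|\le2\delta.\tag{1}$$

**Programs.** A *program* specifies some number $T$ of update rounds, a hint for each of them, and $T+1$ finite, possibly empty, lists of positive integers. We give it the weight
$$\pi=e^{-1}(n|\mathcal I|)^{-T}\,2^{-(T+1)}\prod_j\frac1{2j(j+1)},$$
where $j$ runs over all entries of all lists. The weights sum to at most one, because $\sum_{j\ge1}\frac1{2j(j+1)}=\frac12$ and $\sum_T\binom nTn^{-T}\le e$. Since $2j(j+1)\le(j+1)^3$,
$$\log(1/\pi)\le2+TH+3\sum_j\log(j+1).$$

We will associate with every program an expert that outputs a random subspace based on past tasks. We will show that, for every task sequence, some program satisfies
$$TH+\sum_j\log(j+1)\le\frac{4\Phi}{\kappa}\le\frac{\varepsilon^2n}{50}\tag{2}$$
and has expected loss at most $L_t^*+3\varepsilon/8$ on every non-update round.

This suffices. Apply (F4) to the experts' expected losses and charge loss one to each update round. The average excess loss is at most
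$$\frac{3\varepsilon}8+\frac{\varepsilon^2}{50}+\Big(\frac2{\varepsilon n}+\frac{3\varepsilon}{50}+\frac\varepsilon8\Big)\le\varepsilon .$$

**Experts for (a).** Let $b=\kappa H$ and $s=\lceil C\kappa b\lambda^6\rceil$. For every convex body, fix a decomposition as in Lemma 2. An expert starts from the ball $V$ of radius 2 in $\mathcal Q$ and proceeds as follows.

- At the start and after each update, it reads its next list. For each entry $j$ in turn, it replaces $V$ by the cell $V_j$ of the current $V$. It then lets $R$ be the core of the resulting $V$.
- In each round, it draws $s\lceil\log_2(8/\varepsilon)\rceil$ independent matrices from $\mathcal N(0,\Sigma)$. It outputs the span of their columns and those of $\bar Q$, where $\bar Q$ and $\Sigma$ belong to $V$.
- After an update round $t$ with hint $(\alpha,i,\ell)$, it replaces $V$ by the convex set $R\cap\{Q:L_t^{(i)}(Q\alpha)\le\ell\}$.

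If an instruction is undefined or leaves a set $V$ of volume zero, the expert outputs $\{0\}$ from then on. The dimension is at most $Ck\kappa^2H\lambda^7$, which is within the claimed bound.

**A good program for (a).** Let $K_t=\{Q:L_t^{(i_t)}(Q\alpha_t)\le\ell_t\}$. By (1), $\Gamma_0\subseteq K_t$. We build the program while tracking a set $\Gamma\subseteq V\cap\Gamma_0$, initially $\Gamma_0$. The potential $\log(\mathrm{vol}\,V/\mathrm{vol}\,\Gamma)$ is nonnegative and starts below $\Phi$.

Lists are chosen entry by entry. Since the core and the cells cover $V$, at least one of the following cases applies.

- If $\mathrm{vol}(\Gamma\cap R)\ge\mathrm{vol}(\Gamma)/2$, end the list and replace $\Gamma$ by $\Gamma\cap R$. The potential rises by at most $\log2$.
- Otherwise, some cell has $\mathrm{vol}(\Gamma\cap V_j)\ge\mathrm{vol}(\Gamma)/(2j(j+1))$. Append $j$ and replace $\Gamma$ by $\Gamma\cap V_j$. The potential falls by at least $(\kappa-3)\log(j+1)$.

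In particular, every list ends. We declare $t$ an update round, with the correct hint, exactly when $\mathrm{vol}(R\cap K_t)<e^{-b}\mathrm{vol}(V)$. Such an update preserves $\Gamma$ and lowers the potential by at least $b$. Hence
$$Tb+(\kappa-3)\sum_j\log(j+1)\le\Phi+(T+1)\log2 .$$
Since $b=\kappa H$, $\kappa\ge6$ and $\Phi\ge1$, this implies (2).

On a non-update round, apply Lemma 2 to $K=R\cap K_t$ and to each batch of $s$ matrices. With probability at least $1-\varepsilon/8$, some $Q\in K$ has all its columns in the output subspace. That subspace then contains $\theta=Q\alpha_t$, which has $|\theta|\le2$ and $L_t(\theta)\le\ell_t$. The expected loss is therefore at most $L_t^*+3\varepsilon/8$. This proves (a).

**Experts for (b).** Let $\beta=8\kappa H/\varepsilon$ and $s=\lceil23\beta\rceil+3$. An expert ignores its lists and maintains a Gaussian $\mu=\mathcal N(\bar Q,\Sigma)$ on $\mathcal Q$, initially $\mathcal N(0,I/N)$. It outputs the column span of $\bar Q$ and of $s$ draws from $\mathcal N(0,\Sigma)$. The dimension is at most $k(s+1)$, as required.

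For a hint $(\alpha,i,\ell)$, let $\varphi(Q)=|A_iQ\alpha-y_i|^2$, where $A_i,y_i$ belong to the current task. An update replaces $\mu$ by the Gaussian $\nu$ given by
$$d\nu=e^{F-\beta\varphi}\,d\mu,\qquad F=-\log\mathbb E_\mu e^{-\beta\varphi}.$$

**A good program for (b).** Use empty lists and correct hints. Rounds with $L_t^*=1$ need no update. On the others, (1) gives
$$\varphi\le\big(\sqrt{L_t^*}+\varepsilon/16\big)^2\le L_t^*+\varepsilon/4\quad\text{on }\Gamma_0,$$
and we update exactly when $F>\beta(L_t^*+3\varepsilon/8)$. Each update raises $\log\mu(\Gamma_0)$ by at least $\beta\varepsilon/8=\kappa H$.

The set $\Gamma_0$ lies in the ball of radius 2 and contains a cube of side $2\delta/\sqrt N$. So initially
$$\mu(\Gamma_0)\ge(N/2\pi)^{N/2}e^{-2N}(2\delta/\sqrt N)^N\ge e^{-\Phi}.$$
Thus $T\kappa H\le\Phi$, which gives (2).

Consider a non-update round with $L_t^*<1$. Choose affine coordinates in which $\mu$ is standard, and write $\nu=\mathcal N(\bar x,S)$, where $S$ has eigenvalues $\sigma_i$. The identity $F=\beta\,\mathbb E_\nu\varphi+\mathrm{KL}(\nu\|\mu)$ gives
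$$\beta\,\mathbb E_\nu\varphi+\tfrac12|\bar x|^2+\tfrac12\sum_i(\sigma_i-1-\log\sigma_i)=F\le\beta(L_t^*+3\varepsilon/8)\le2\beta .$$
Hence $|\bar x|^2\le4\beta$, and at most $7\beta$ eigenvalues are below $1/4$. Lemma 5 provides a point $Gw$ in the expert's affine span with $\mathbb E|w|^2\le1/4$ and $\Pi\preceq4S$. This point has mean $\bar x$ and covariance at most $S$. As $\varphi$ is a convex quadratic,
$$\mathbb E\,\varphi(Gw)\le\mathbb E_\nu\varphi\le L_t^*+3\varepsilon/8.$$
Since $L_t(Q\alpha_t)\le\varphi(Q)$, this proves (b). ∎

### A.3 Proof of Lemma 2

By affine invariance, assume that the uniform measure $\mu$ on $V$ is isotropic. In this proof, write $\lambda=\log(eN)$. Put $A=C_2\kappa\lambda^4$ for a large constant $C_2$. For $i\ge-1$, let $r_i=2^iA$ and $p_i=r_i^2/A=4^iA$.

**Construction.** Start with $R=V$. Level by level, we enforce
$$\mu\big(R\cap\{\langle x,\omega\rangle>r_i\}\big)\le e^{-p_i}\quad\text{for all unit }\omega.\tag{3}$$
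For $i=-1$, this holds by (F1). At level $i\ge0$, as long as some $\omega$ violates (3), we declare $R\cap\{\langle x,\omega\rangle>r_i/2\}$ the next cell and remove it from $R$. All cells and $R$ are convex. By (3) at level $i-1$, each cell of level $i$ has measure at most $e^{-4^{i-1}A}$.

**Counting the cells.** By (F1), violations occur only if $r_i\le N+1$, and then $\log(2p_i)\le C\lambda$. The successive violating sets at level $i$ satisfy the assumptions of Lemma 7 with $r=r_i$ and $p=p_i$. Since $p_i/r_i=2^i$, there are at most $\exp(C\lambda^44^i)$ of them.

The construction therefore ends. Summing over levels, the index $j$ of a cell of level $i$ satisfies $\log(j+1)\le C'\lambda^44^i$. Taking $C_2\ge4C'$ proves the first claim.

**Means in the core.** For $r\ge2$ and unit $\omega$,
$$\mu(R\cap\{\langle x,\omega\rangle>r\})\le e^{-r^2/(4A)}.$$
This follows from (F1) if $r\le A/2$, and from (3) with $r_i\le r<2r_i$ otherwise. Let $K$ be as in the second claim, and let $\bar x$ and $S$ be the mean and covariance of $\mu(\cdot\mid K)$. Integrating the tail in the direction of $\bar x$ gives
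$$|\bar x|\le2\sqrt{Ab}+\int_{2\sqrt{Ab}}^\infty e^{b-r^2/(4A)}\,dr\le4\sqrt{Ab}.$$

**Hitting $K$.** The point $\bar x$ is interior to $K$. Let $\|\cdot\|$ be the Minkowski functional of $K-\bar x$. Applying (F3) to the isotropic image of $\mu(\cdot\mid K)$ gives $\mathbb E\|S^{1/2}g\|\le\rho$.

By Lemma 6, at most $b$ eigenvalues of $S$ are below $c_0$. Take $w$ and $\Pi$ from Lemma 5, with $G=[\Delta_1,\dots,\Delta_s]$. Adding independent centered noise cannot decrease the expectation of a convex function, so $c_0\Pi\preceq S$ implies $\mathbb E\|\Pi g\|\le\rho/\sqrt{c_0}$. Consequently,
$$\mathbb E\|Gw-\bar x\|\le\frac{\rho}{\sqrt{c_0}}\cdot\frac{4\sqrt{Ab}}{\sqrt{s-b-2}}\le\frac12$$
when $s\ge C\kappa b\lambda^6$. By Markov's inequality, $Gw\in K$ with probability at least $1/2$. ∎

### A.4 Proof of Corollary 3

Output $E=E_t$ for a uniformly random $t\in[n]$. Since $E_t$ is independent of $L_t$, we have $\mathbb E\,L(E)=\frac1n\sum_t\mathbb E\,L_t(E_t)$, and Theorem 1 applies. The same argument covers the infimum restricted to $|\theta|\le2$.

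The subspace $E$ is independent of the new sample. Its ball of radius 2 has a $1/(\Lambda m)$-net with at most $(5\Lambda m)^d$ points. By Hoeffding's lemma, the expected maximum of risk minus empirical risk on the net is at most $\sqrt{d\log(5\Lambda m)/(2m)}$. Passing from the net to the ball costs $2/m$. ∎

### A.5 Proof of Theorem 4

**Parameters.** Write $a=N/n$, $\gamma=\log l$ and $C_1=24\sqrt{18}$. We may assume that $a\ge60C_1^2\gamma$ and that $l$ is large. Set
$$g=\min\Big\{1+\Big\lfloor\frac h{3\gamma}\Big\rfloor,\ \Big\lfloor\frac l{2C_1^2\gamma}\Big\rfloor\Big\},\qquad
M=\begin{cases}\big\lfloor\min\{l,\ ga^2/(1600C_1^2\gamma)\}\big\rfloor,&q=2,\\[2pt] \big\lfloor\min\{l,\ ga/20\}\big\rfloor,&q=1.\end{cases}$$
Then $C_1^2g\gamma\le M\le l$. Thus $\xi=\sqrt{18g\gamma/M}$ and $\tau=24\xi$ satisfy $\tau\le1$.

Let $r=\lfloor1/\tau\rfloor\ge1/(2\tau)$ if $q=2$, and $r=1$ if $q=1$. In both cases, the choice of $M$ gives
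$$gr\ge20M/a.\tag{4}$$
Either $g\ge(1+h)/(6\gamma)$ or $g\ge cl/\gamma$. Hence $M\ge c\min\{l,(1+h)(a/\gamma)^q\}$, and it suffices to rule out dimensions up to $kM/16$.

**The tasks.** Take the vectors $f_z$ and sets $K_z$ of Lemma 8, indexed by words $z\in[l^3]^g$. Let $U_i$ be the range of $P_i$. In each $U_i$, choose $B=\lfloor l/M\rfloor$ orthogonal blocks of dimension $M$, each identified with $\mathbb R^M$. Write $\theta_{ij}$ for the projection of $\theta$ onto block $j$ of $U_i$.

A task is a uniformly random tuple $(i,j,p,\sigma)\in[k]\times[B]\times[g]\times[l^3]$. It has one basin for each word with $z_p=\sigma$, so it has $l^{3(g-1)}\le e^h$ basins. The basin of $z$ has loss $\min\{1,(\mathrm{dist}(\theta,W_z)/\xi)^{3-q}\}$, where
$$W_z=\{\theta\in U_i:\theta_{ij}\in K_z\}\ \text{ if }q=2,\qquad W_z=\{\theta\in U_i:\theta_{ij}=\tau f_z\}\ \text{ if }q=1.$$
The first set is convex. The second is an affine subspace contained in the first.

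We will use a matrix with $\|Q\|_F\le\sqrt N$. Replacing each $L(\theta)$ by $L(\sqrt N\theta)$ restores the unit norm bound and leaves $L(E)$ unchanged. As $1/\xi\le\sqrt N$, the rescaled losses belong to the stated classes.

**A multi-task solution.** Call $(i,j,p)$ the *slot* of a task. Call a task *served* if fewer than $r$ earlier tasks have the same slot. By Markov's inequality, (4) and $B\ge l/(2M)$, a task is unserved with probability at most $n/(kBgr)\le0.1$.

In block $(i,j)$, at most $r$ served tasks concern each position $p$. So there is a set $Y$ of at most $r$ words such that every served task $(i,j,p,\sigma)$ has some $z\in Y$ with $z_p=\sigma$. Put $x_{ij}=\tau\sum_{z\in Y}f_z$. Since $r\tau\le1$, this point lies in $K_z$ for every $z\in Y$. If $r=1$, it equals $\tau f_z$.

Let column $i$ of $Q$ be $\sum_jx_{ij}\in U_i$. Then $Q\in\mathcal Q$ and $\|Q\|_F^2\le kB\le N$. Every served task has loss zero at the corresponding column. Thus $\mathbb E\,\mathrm{OPT}\le0.1$.

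**No subspace transfers.** Let $\dim E\le kM/16$, and let $\Pi_i$ project onto $U_i$. Let $E^i\subseteq E$ be spanned by the eigenvectors with eigenvalue at least $1/2$ of the quadratic form $|\Pi_i\theta|^2$ on $E$. The traces of these forms sum to at most $\dim E$. Therefore $\sum_i\dim E^i\le kM/8$, and $\dim E^i\le M/2$ for at least three quarters of the indices $i$.

Fix such an $i$, and any $j,p$. If the task $(i,j,p,\sigma)$ has $L(E)<1$, then $\mathrm{dist}(\theta,W_z)<\xi$ for some $\theta\in E$ and some $z$ with $z_p=\sigma$. The projection $\theta'$ of $\theta$ onto $E^i$ satisfies
$$\tfrac12|\theta-\theta'|^2\le|\theta|^2-|\Pi_i\theta|^2<\xi^2 .$$
Hence the projection of $E^i$ onto block $j$ is at distance less than $(1+\sqrt2)\xi<3\xi$ from $K_z$.

By Lemma 8, this happens for at most $2l^2$ words $z$, and hence for at most $2l^2$ of the $l^3$ symbols $\sigma$. We conclude that $\mathbb E\,L(E)\ge\frac34(1-2/l)\ge0.7$. ∎

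### A.6 Auxiliary lemmas

**Lemma 5.** *Let $\bar x\in\mathbb R^N$, and let $S\succeq0$ have at most $u$ eigenvalues below $\eta>0$. Let $G\in\mathbb R^{N\times s}$ be standard Gaussian, with $s\ge u+3$. There are a fixed orthogonal projector $\Pi$ with $\eta\Pi\preceq S$ and a random $w\in\mathbb R^s$ such that*
$$\mathbb E|w|^2\le\frac{|\bar x|^2}{s-u-2}\qquad\text{and, given }w,\qquad Gw\sim\mathcal N(\bar x,|w|^2\Pi).$$

*Proof.* Let $W$ be spanned by $\bar x$ and the eigenvectors with eigenvalue below $\eta$. Let $\Pi$ project onto $W^\perp$, so that $\eta\Pi\preceq S$. View $G_W=(I-\Pi)G$ as a standard Gaussian matrix with $\dim W\le u+1$ rows, and set $w=G_W^\top(G_WG_W^\top)^{-1}\bar x$.

The mean of the inverse Wishart distribution gives $\mathbb E|w|^2=|\bar x|^2/(s-\dim W-1)$. Finally, $Gw=\bar x+\Pi Gw$, and $\Pi G$ is independent of $w$. ∎

**Lemma 6.** *There are universal constants $0<c_0<1<C_0$ with the following property. Let $\mu$ be isotropic and log-concave, and let $K$ be convex with $\mu(K)\ge e^{-p}$, where $p\ge1$. The covariance of $\mu(\cdot\mid K)$ has norm at most $16p^2$, at most $p$ eigenvalues below $c_0$, and at most $p$ eigenvalues above $C_0$.*

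*Proof.* By (F1), the conditional tails in every direction are at most $\min\{1,e^{p+1-r}\}$. Integration bounds the second moments by $(p+1)^2+2(p+2)\le16p^2$.

Let $U$ be spanned by the eigenvectors of either the small or the large eigenvalues, and let $u=\dim U\ge1$. Let $f$ and $f_K$ be the marginal densities on $U$ of $\mu$ and $\mu(\cdot\mid K)$. Then $f_K\le e^pf$. Write $\mathsf H=-\int f_K\log f_K$.

For the small eigenvalues, (F2) and the maximum-entropy property of Gaussians give
$$-p-u\log C_*\le\mathsf H\le\tfrac u2\log(2\pi e\,c_0).$$
Choosing $C_*\sqrt{2\pi e\,c_0}=1/e$ yields $u\le p$.

For the large eigenvalues, (F2) gives $\mathsf H\ge u\log(\sqrt{C_0}/C_*)$. The entropy of $f$ is at most $\frac u2\log(2\pi e)$, so some $x_0$ has $f(x_0)\ge(2\pi e)^{-u/2}$. The probability density $\tilde f(x)=2^{-u}f((x+x_0)/2)$ is at least $2^{-u}\sqrt{f(x)f(x_0)}$. By Gibbs' inequality,
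$$\mathsf H\le-\int f_K\log\tilde f\le u\log2+\tfrac u4\log(2\pi e)+\tfrac12(p+\mathsf H).$$
Thus $\mathsf H\le p+u\log(4\sqrt{2\pi e})$. Choosing $\sqrt{C_0}=4eC_*\sqrt{2\pi e}$ yields $u\le p$. ∎

**Lemma 7.** *Let $\mu$ be isotropic and log-concave on $\mathbb R^N$, and let $p\ge1$ and $r>0$. Let $K_1,\dots,K_J$ be convex sets of measure at least $e^{-p}$, and let $\omega_1,\dots,\omega_J$ be unit vectors. Suppose that $\langle x,\omega_j\rangle>r$ on $K_j$, and that $\langle x,\omega_j\rangle\le r/2$ on $K_{j'}$ for all $j'>j$. Then*
$$\log(2J)\le C\Big(1+\frac{\rho^2p^2\log^2(2p)}{r^2}\Big).$$

*Proof.* Define
$$\|x\|=\max_j|\langle x,\omega_j\rangle|,\qquad\sigma=8\rho\sqrt{2C_0\log(2J)},\qquad B=\{x:\|x\|\le\sigma\}.$$
A centered Gaussian vector with covariance at most $C_0I$ has expected seminorm at most $\sqrt{2C_0\log(2J)}$. In particular, (F3) and Markov's inequality give $\mu(B)\ge1/2$.

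We first find a heavy translate of $B$ near each $K_j$. Let $X\sim\mu(\cdot\mid K_j)$ have mean $\bar x$. Let $\Pi$ project onto the eigenvectors of its covariance with eigenvalue above $C_0$. By Lemma 6 and (F3),
$$\operatorname{rank}\Pi\le p,\qquad\mathbb E|\Pi(X-\bar x)|^2\le16p^3,\qquad\mathbb E\|(I-\Pi)(X-\bar x)\|\le\sigma/8 .$$
With probability at least $1/2$, both $|\Pi(X-\bar x)|\le8p^{3/2}$ and $\|(I-\Pi)(X-\bar x)\|\le\sigma/2$.

The ball of radius $8p^{3/2}$ in the range of $\Pi$ is covered by at most $(17p^{3/2})^p$ unit balls. Since $\|\cdot\|\le|\cdot|$ and $\sigma\ge2$, there is a point $x_j$ with
$$\mu\big(K_j\cap(x_j+B)\big)\ge e^{-p'},\qquad p'=Cp\log(2p)\ge p .$$

Suppose $r\ge12\sigma$. For $j<j'$, we have $\langle x_j-x_{j'},\omega_j\rangle>r/2-2\sigma\ge r/3$. With $t=6\sigma/r$, the sets $tx_j+B$ are therefore disjoint. By log-concavity,
$$\mu(tx_j+B)\ge\mu(B)^{1-t}\mu(x_j+B)^t\ge\tfrac12e^{-tp'},$$
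so $J\le2e^{6\sigma p'/r}$. If instead $r<12\sigma$, the disjointness of the $K_j$ gives $J\le e^p\le e^{12\sigma p'/r}$.

In both cases, $\log(2J)\le\log4+C\rho p'\sqrt{\log(2J)}/r$. Solving for $\log(2J)$ proves the claim. ∎

**Lemma 8.** *Let $l\ge4$, $g\ge1$ and $M\le l$ be integers. Put $\xi=\sqrt{18g\log(l)/M}$, and suppose $\tau=24\xi\le1$. There are unit vectors $f_z\in\mathbb R^M$, $z\in[l^3]^g$, such that the sets*
$$K_z=\tau f_z+\mathrm{conv}\{\pm f_{z'}:z'\ne z\}$$
*have the following property. For every subspace $E\subseteq\mathbb R^M$ of dimension at most $M/2$, all but at most $2l^2$ words $z$ satisfy $\mathrm{dist}(E,K_z)\ge3\xi$.*

*Proof.* Draw the $Z=l^{3g}$ vectors independently and uniformly from the sphere. For fixed $y$ with $|y|\le1$, the standard cap bound gives
$$\mathbb P(|\langle f_z,y\rangle|>\xi)\le2e^{-M\xi^2/2}=2Z^{-3}.$$
For a fixed orthogonal projector $\Pi'$ of rank $\lceil M/2\rceil$, Lemma 2.2 of Dasgupta and Gupta (2003) gives $\mathbb P(|\Pi'f_z|^2<1/4)\le e^{-M/21}$. This is at most $Z^{-2}$, because $\tau\le1$.

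Reveal the vectors in a fixed order. Flag $z$ if $|\Pi'f_z|^2<1/4$, or if $|\langle f_z,\Pi'f_{z'}\rangle|>\xi$ for some earlier $z'$. Given the past, a flag has probability at most $3Z^{-2}$. Hence at least $l^2$ flags occur with probability at most
$$\binom Z{l^2}(3Z^{-2})^{l^2}\le(3/l^3)^{l^2}.$$
The same holds for the reverse order.

The projectors of this rank have a $\xi$-net in operator norm of size at most $(3/\xi)^{M^2}\le(3\sqrt l)^{l^2}$. Since $2(9l^{-5/2})^{l^2}<1$, there is a choice of vectors for which every net element flags at most $2l^2$ words in the two orders together.

Given $E$, choose a projector $\Pi$ of rank $\lceil M/2\rceil$ that vanishes on $E$, and a net element $\Pi'$ within $\xi$ of it. For a word $z$ that $\Pi'$ does not flag, put $y=\Pi f_z$. Then $|y|\le1$, $y\perp E$, $\langle y,f_z\rangle\ge1/4-\xi$, and $|\langle y,f_{z'}\rangle|\le2\xi$ for all $z'\ne z$. Every $x\in K_z$ therefore satisfies
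$$\mathrm{dist}(x,E)\ge\langle y,x\rangle\ge\tau(1/4-\xi)-2\xi\ge3\xi .\qquad∎$$
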